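# A Short Proof of the Excess Risk Bound for Treatment Rules with Controllable Harm Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule (ITR) can improve the average outcome and still leave many people worse off. Wu, Jiang, Luo and Geng (2025) proposed a plug-in ITR that limits the worst-case harm rate. Their main theorem states that its excess risk is $O_{\mathbb P}(a_N^2\vee r_N^2\vee N^{-1})$, where $a_N$ and $r_N$ are the uniform convergence rates of two nuisance estimators. We give a short, self-contained proof. A pointwise inequality bounds the estimating function, at two fixed values of the multiplier, by sample averages of nonrandom functions. Chebyshev's inequality is then the only probabilistic tool required. The proof uses no empirical process theory, no preliminary consistency result and no sample splitting, and it needs the margin condition only at the true multiplier.

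## 1. Introduction

Individualized treatment rules use a person's characteristics to decide whether that person should be treated. They are usually judged by the average outcome they produce, which says little about individual harm. A drug that raises survival from 50% to 70% may harm nobody, or it may cause the death of 30% of patients while saving another 50%. A randomized trial cannot tell these cases apart, although it does provide sharp bounds on the harm rate (Kallus, 2022).

Wu et al. (2025) maximize the average outcome subject to a limit on the worst-case harm rate. The optimal rule depends on a Lagrange multiplier, which they estimate from a discontinuous equation containing estimated nuisance functions. Their main result, Theorem 3, bounds the excess risk of the resulting rule, and most of its proof concerns the multiplier. They first obtain consistency by a Glivenko–Cantelli argument. They then analyze an infeasible auxiliary estimator using bracketing entropy and a maximal inequality. Finally, they transfer its rate to the actual estimator using sample splitting and a margin bound that is uniform in the multiplier.

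In this article, we prove that theorem without any of these steps. We make three contributions. First, we replace the analysis of the multiplier by one pointwise inequality and a variance bound for two sample means. Second, we obtain a finite-sample statement that yields both their consistency theorem and their rate theorem. Third, the argument needs weaker assumptions: the nuisance estimators may depend on the data in any way, and regularity is used only at the true multiplier.

Several ingredients are classical. Locating the root of a monotone estimating function from its signs at two points is a standard device; see Huber (1964), van der Vaart (1998, Lemma 5.10) and, for the convex version, Hjort and Pollard (1993). Our last step, from score error to excess risk, is the comparison argument of Audibert and Tsybakov (2007, Section 5), which Wu et al. also use. The form of the oracle rule is an instance of the lemma of Neyman and Pearson (1933). Setting aside a band around the decision boundary is likewise usual in margin arguments. What we add is the comparison in Lemma 1, which lets the two-point device handle estimated scores and estimated weights with a single fixed band.

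The closest other analyses concern constrained classification and costly treatments. Tong (2013) combines a margin condition with a detection condition, whose role is played here by Condition 1. Hou and Zhang (2024) study fair classifiers of the same algebraic form as our rule, using independent initial estimators and a uniform deviation bound over a VC class. Qiu et al. (2022) threshold a benefit-to-cost ratio, with costs bounded away from zero. Harm constraints appear in Li et al. (2023) and in Scauda et al. (2026), who solve a population problem with several treatments. Jin and Egami (2026) obtain finite-sample harm control in randomized experiments by a different, conformal procedure. We know of no proof of the theorem considered here other than the original one.

Section 2 gives the setup, and Section 3 recalls the oracle rule. Section 4 describes the estimator and states the results, with Theorems 1–3 numbered as in Wu et al. (2025). Section 5 concludes. Complete proofs, which invoke none of the works above, are in the Supplementary Material.

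## 2. Setup

### 2.1. Notation

Let $X\in\mathcal X$ be covariates, $A\in\{0,1\}$ a treatment, and $Y(0),Y(1)\in\{0,1\}$ the potential outcomes, with 1 the favorable value. We observe $N$ independent copies of $(X,A,Y)$, where $Y=Y(A)$. The conditional average treatment effect and the conditional treatment harm rate are
$$\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\},\qquad \mathrm{THR}(x)=\mathbb P\{Y(0)=1,Y(1)=0\mid X=x\}.$$

We write $\mathbb I$ for an indicator, $a\vee b=\max\{a,b\}$ and $\|g\|_\infty=\sup_x|g(x)|$. For a function $g$ on $\mathcal X$, $\mathbb E(g)$ is its integral against the law of $X$, so $\mathbb E(g)$ is random when $g$ is estimated. All functions and suprema are taken to be measurable.

### 2.2. Problem Description

An ITR is a map $\pi:\mathcal X\to\{0,1\}$, and its reward is $R(\pi)=\mathbb E\{Y(0)\}+\mathbb E(\tau\pi)$. Given a harm function $h:\mathcal X\to[0,1]$ and a tolerance $\lambda\ge0$, the problem is
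$$\max_\pi\ R(\pi)\quad\text{subject to}\quad \mathbb E(h\pi)\le\lambda. \tag{1}$$

The oracle problem takes $h=\mathrm{THR}$, which is generally not identified. The pessimistic problem rests on the following assumption.

**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, and $\mathbb P(A=1\mid X=x)$ is bounded away from 0 and 1.

With $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$, Assumption 1 gives
$$\tau=\mu_1-\mu_0,\qquad \mathrm{THR}\le \mathrm{THR}_U:=\min\{\mu_0,1-\mu_1\}.$$
The pessimistic problem takes $h=\mathrm{THR}_U$. Assumption 1 plays no further role.

## 3. The Oracle ITR

The following result applies to either choice of $h$.

**Theorem 1 (Oracle ITR).**

(a) Suppose that $\lambda<\mathbb E\{h\,\mathbb I(\tau>0)\}$, and let $\beta^*$ satisfy
$$\mathbb E\{h\,\mathbb I(\tau-\beta^*h>0)\}=\lambda. \tag{2}$$
Then $\mathbb I(\tau-\beta^*h>0)$ solves (1).

(b) If $\lambda\ge\mathbb E\{h\,\mathbb I(\tau>0)\}$, then $\mathbb I(\tau>0)$ solves (1).

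As in Wu et al. (2025), part (a) presupposes that (2) has a solution. There is none if, for example, $\tau$ and $h$ are positive constants and $0<\lambda<h$. In the next section, existence is part of Condition 1.

## 4. The Pessimistic ITR

From now on, $h=\mathrm{THR}_U$. For a real number $b$, put
$$f_b=\tau-bh,\qquad \pi_b=\mathbb I(f_b>0),\qquad \Psi(b)=\mathbb E(h\pi_b)-\lambda .$$
Let $\beta^\dagger$ be a root of $\Psi$ and abbreviate $f=f_{\beta^\dagger}$. The target rule is $\pi^\dagger=\mathbb I(f>0)$. A rule $\pi$ has utility $U(\pi)=\mathbb E(f\pi)$ and excess risk $U(\pi^\dagger)-U(\pi)$.

### 4.1. Estimation Procedure

Wu et al. (2025) divide the sample at random into a fixed number $K$ of folds, each of size $n=N/K$. Fix one fold and let $\mathbb P_n$ denote the average over it. Let $\hat\tau$ and $\hat h$ be estimators fitted on the other folds, and define
$$\hat f_b=\hat\tau-b\hat h,\qquad \hat\pi_b=\mathbb I(\hat f_b>0),\qquad \Psi_n(b)=\mathbb P_n(\hat h\hat\pi_b)-\lambda .$$
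Their rule is $\hat\pi^\dagger=\hat\pi_{\hat\beta}$, where $\hat\beta$ solves $\Psi_n(b)=0$ in a fixed interval $[0,M]$.

For all real $y$ and $z$, the map $b\mapsto y\,\mathbb I(z-by>0)$ is nonincreasing, whatever the sign of $y$. Hence $\Psi$ and $\Psi_n$ are nonincreasing. Since the step function $\Psi_n$ may jump over zero, we allow $\hat\beta$ to be any point of $[0,M]$ such that
$$\Psi_n\ge0\ \text{ on }[0,\hat\beta),\qquad \Psi_n\le0\ \text{ on }(\hat\beta,M]. \tag{3}$$
Every exact root satisfies (3). So does $\inf\{b\in[0,M]:\Psi_n(b)\le0\}$, with $\inf\emptyset=M$, so an estimator always exists.

### 4.2. Theoretical Analysis

We work under the conditions of Wu et al. (2025).

**Condition 1.** The function $\Psi$ has a root $\beta^\dagger\in(0,M)$, is continuously differentiable near $\beta^\dagger$, and satisfies $|\Psi'(\beta^\dagger)|\ge c>0$.

**Condition 2.** For each $b$, the random variable $f_b(X)$ has a bounded density.

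We use only one consequence of each condition. Monotonicity gives $\Psi'(\beta^\dagger)\le-c$. So, with $\kappa=c/2$, there is $t_0>0$ such that $\beta^\dagger\pm2t_0\in[0,M]$ and
$$s\,\Psi(\beta^\dagger+st)\le-\kappa t\qquad\text{for } s=\pm1,\ 0<t\le t_0. \tag{4}$$
Condition 2 at the single value $b=\beta^\dagger$ gives a constant $D$ such that
$$\mathbb P\{|f(X)|\le v\}\le Dv\qquad\text{for all } v>0. \tag{5}$$

The idea of the proof is to compare the estimated rule at distance $2t$ from $\beta^\dagger$ with the true rule at distance $t$. Where $h$ is large, the extra distance absorbs the estimation error. Where $h$ is small, the multiplier has little effect on the score, so the comparison can fail only near the boundary $f=0$.

**Lemma 1.** Let $s=\pm1$, $t,u>0$ and $b=\beta^\dagger+2st$. At every point of $\mathcal X$ where $|\hat f_b-f_b|\le u$,
$$s\,(\hat\pi_b-\pi_{\beta^\dagger+st})\le\mathbb I(|f|\le u).$$

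Lemma 1 bounds an estimated rule by a nonrandom function, whose sample average is an ordinary mean of independent variables. To state the consequence, define the nuisance error
$$\varepsilon=\|\hat\tau-\tau\|_\infty+(M+1)\|\hat h-h\|_\infty .$$

**Proposition 1 (Finite-sample bound).** Assume (4) and (5). Let $C=(D+3)/\kappa$ and $0<u\le t_0/C$. With probability at least $1-\mathbb P(\varepsilon>u)-2/(nu^2)$,
$$|\hat\beta-\beta^\dagger|\le2Cu,\qquad \mathbb E|\hat\pi^\dagger-\pi^\dagger|\le D(1+2C)u,\qquad 0\le U(\pi^\dagger)-U(\hat\pi^\dagger)\le D(1+2C)^2u^2 .$$

Holding $u$ fixed gives Lemma 1 and Theorem 2 of Wu et al. (2025).

**Theorem 2 (Consistency).** Suppose that Assumption 1 and Conditions 1–2 hold, and that $\hat\tau$ and $\hat h$ are uniformly consistent. Then $\hat\beta-\beta^\dagger$, $\mathbb E|\hat\pi^\dagger-\pi^\dagger|$ and $U(\pi^\dagger)-U(\hat\pi^\dagger)$ are all $o_{\mathbb P}(1)$.

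Letting $u$ shrink with $N$ gives their main theorem.

**Condition 3.** In every fold, $\|\hat\tau-\tau\|_\infty=O_{\mathbb P}(a_N)$ and $\|\hat h-h\|_\infty=O_{\mathbb P}(r_N)$, for positive sequences $a_N,r_N\to0$.

**Theorem 3 (Excess risk).** Under Assumption 1 and Conditions 1–3,
$$U(\pi^\dagger)-U(\hat\pi^\dagger)=O_{\mathbb P}\big(a_N^2\vee r_N^2\vee N^{-1}\big).$$
The same rate holds for the maximum, and hence the average, of the excess risks over the $K$ folds.

**Remark 1 (Weaker assumptions).** The proofs never use independence between $(\hat\tau,\hat h)$ and the observations in $\mathbb P_n$. Theorems 2 and 3 therefore also hold when the full sample is used for both the nuisance functions and the multiplier. Conditions 1–2 can be replaced by (4) and (5). Finally, the proofs apply to any harm function with $0\le h\le1$ for which the conditions hold. This covers the tighter bound that Wu et al. derive from expert knowledge in their Section 5.

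## 5. Conclusion

The excess risk bound of Wu et al. (2025) follows from the signs of the estimating function at two deterministic points, and Lemma 1 reduces each sign to a statement about one sample mean. Like the original theorem, the result concerns the utility $U$. It does not assert that the estimated rule meets the harm constraint exactly in finite samples. The argument also relies on uniform nuisance rates, and rates in weaker norms would need an additional step.

---

# Supplementary Material

## S1. Technical Proofs

### S1.1. Proof of Theorem 1

In case (a), $\beta^*>0$, because the left side of (2) is nonincreasing in $\beta^*$ and exceeds $\lambda$ at zero. In case (b), put $\beta^*=0$. In both cases, $\pi^*=\mathbb I(\tau-\beta^*h>0)$ is feasible and $\beta^*\mathbb E(h\pi^*)=\beta^*\lambda$. For any feasible $\pi$, we have $(\pi^*-\pi)(\tau-\beta^*h)\ge0$ pointwise. Hence
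$$R(\pi^*)-R(\pi)\ge\beta^*\,\mathbb E\{h(\pi^*-\pi)\}=\beta^*\{\lambda-\mathbb E(h\pi)\}\ge0. \qquad\Box$$

### S1.2. Proof of Lemma 1

The left side is at most 1, and it is positive only if $s\hat f_b\ge0\ge sf_{\beta^\dagger+st}$. Since $sf_b=sf-2th$ and $sf_{\beta^\dagger+st}=sf-th$, these two inequalities and $|\hat f_b-f_b|\le u$ imply
$$2th-u\le sf\le th .$$
Comparing the two ends gives $th\le u$. As $th\ge0$, it follows that $-u\le sf\le u$. $\qquad\Box$

### S1.3. Proof of Proposition 1

*Step 1 (two sample means).* Put $t=Cu\le t_0$. For $s=\pm1$, define the nonrandom function
$$g_s=s\,(h\pi_{\beta^\dagger+st}-\lambda)+\mathbb I(|f|\le u).$$
By (4) and (5), $\mathbb E(g_s)\le-\kappa t+Du=-3u$. The values of $g_s$ lie in an interval of length 2, so its variance is at most 1. Chebyshev's inequality gives $\mathbb P(\mathbb P_ng_s>-2u)\le1/(nu^2)$. Thus, with at least the stated probability,
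$$\varepsilon\le u,\qquad \mathbb P_ng_{1}\le-2u,\qquad \mathbb P_ng_{-1}\le-2u .$$
We work on this event from now on. In particular, $\|\hat h-h\|_\infty\le u$, and $\|\hat f_b-f_b\|_\infty\le u$ for all $b\in[0,M]$.

*Step 2 (the multiplier).* Let $b=\beta^\dagger+2st\in[0,M]$. Replace $\hat h$ by $h$ in the weight, and then apply Lemma 1 together with $0\le h\le1$:
$$s\,\Psi_n(b)\le u+\mathbb P_n\{s(h\hat\pi_b-\lambda)\}\le u+\mathbb P_ng_s\le-u .$$
So $\Psi_n(\beta^\dagger-2t)>0>\Psi_n(\beta^\dagger+2t)$, and (3) gives $|\hat\beta-\beta^\dagger|\le2t=2Cu$.

*Step 3 (the rule).* Let $w=(1+2C)u$. Then
$$|\hat f_{\hat\beta}-f|\le|\hat f_{\hat\beta}-f_{\hat\beta}|+|\hat\beta-\beta^\dagger|\,h\le w .$$
Hence $\hat\pi^\dagger$ and $\pi^\dagger$ can differ only where $|f|\le w$, and (5) gives $\mathbb E|\hat\pi^\dagger-\pi^\dagger|\le Dw$. Since $\pi^\dagger=\mathbb I(f>0)$,
$$0\le U(\pi^\dagger)-U(\hat\pi^\dagger)=\mathbb E\big(|f|\,|\hat\pi^\dagger-\pi^\dagger|\big)\le w\,\mathbb E|\hat\pi^\dagger-\pi^\dagger|\le Dw^2. \qquad\Box$$

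### S1.4. Proof of Theorem 2

For each fixed $u\in(0,t_0/C]$, the failure probability in Proposition 1 tends to zero as $N\to\infty$. Its three bounds can be made arbitrarily small by the choice of $u$. $\qquad\Box$

### S1.5. Proof of Theorem 3

Let $\rho_N=a_N\vee r_N\vee N^{-1/2}$ and fix $L>0$. Since $\rho_N\to0$, Proposition 1 applies with $u=L\rho_N$ for all large $N$. As $nu^2\ge L^2/K$, it gives
$$\mathbb P\big\{U(\pi^\dagger)-U(\hat\pi^\dagger)>D(1+2C)^2L^2\rho_N^2\big\}\le\mathbb P(\varepsilon>L\rho_N)+\frac{2K}{L^2}.$$
By Condition 3, $\varepsilon=O_{\mathbb P}(\rho_N)$. The limit superior in $N$ of the right side therefore tends to zero as $L\to\infty$, so the excess risk is $O_{\mathbb P}(\rho_N^2)$. A union bound over the $K$ folds gives the last assertion. $\qquad\Box$
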